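# Conformalizing Unbiased Off-Policy Estimators: Finite-Sample Coverage and Asymptotic Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal off-policy evaluation predicts the return of a target policy from episodes logged under other policies. Its finite-sample guarantees rest on weighted exchangeability. That argument does not apply to the most accurate off-policy estimators, and we show that it fails when the logging policy learns from past episodes. We give a construction that rests on unbiasedness instead. It combines unbiased estimates that are bounded above with a small sample of target scores extracted from the log. The resulting sets have coverage at least $1-\alpha$ at every sample size, under arbitrary adaptive logging, in two settings: any state space with finitely many actions and known logging policies, and finite MDPs with unknown logging policies. For continuous scores and i.i.d. logs with sufficient overlap, the mean squared error of the realized coverage attains the Cramér–Rao bound; in the first setting this also needs a consistent regression model. We prove that no valid method with negligible overcoverage does better on any such instance. In finite MDPs, the bound depends on the horizon only through an occupancy ratio, and it is approached after polynomially many episodes.

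## I. Introduction

We study how to predict the return of one future episode of a *target* policy that cannot be tested beforehand. Foffano, Russo and Proutiere [1] brought Conformal Prediction (CP) to this problem in Markov Decision Processes (MDPs). They weight each calibration score by the likelihood ratio $w(x,y)$ of the initial state and the return. This ratio is unknown, and with an estimate $\hat w$ their guarantee drops to $1-\alpha-\frac12\mathbb E|\hat w-w|$. They name the estimation of $w$ as the main open direction. They also suggest conformalizing their importance-sampling baseline, which has no guarantee.

Both suggestions lead to a broader question. Off-Policy Evaluation (OPE) has accurate point estimators, which use regression models or the Markov property and never estimate $w$. These estimators are not weighted empirical distributions of exchangeable scores, so CP does not apply to them. A confidence bound around one of them gives a finite-sample guarantee, but the added margin is as large as the estimation error itself. *Can one method have both the guarantee of CP and the accuracy of an efficient estimator?*

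We show that it can, and that the guarantee survives adaptive data collection.

(i) **A general reduction** (Theorems 1 and 2). We start from a pilot threshold whose unknown miscoverage $g$ slightly exceeds $\alpha$. We estimate $1/g$ without upward bias, and use a small target sample to shrink the miscoverage by the factor $\alpha/g$. Coverage holds whatever the quality of the pilot. With a good pilot, the method inherits the accuracy of an estimator based on $n$ episodes from little more than $\sqrt n$ target scores.

(ii) **Known logging policies** (Theorem 3). We conformalize the doubly robust estimator. Validity needs no correct model, overlap, bounded weights, Markov property, or independence between episodes.

(iii) **Finite MDPs** (Theorem 4). We conformalize a model-based estimator that uses no logging probabilities. For continuous scores and i.i.d. logs that cover the target, the leading mean squared error is at most $C_\star\alpha(1-\alpha)/n$, where $C_\star$ is the largest occupancy ratio.

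(iv) **Optimality** (Theorem 5). Under the assumptions of the accuracy results, the leading constants are optimal on each instance among valid methods with overcoverage $o(n^{-1/2})$.

## II. Related work

### A. Off-Policy Evaluation

Jiang and Li [2] introduced the sequential doubly robust estimator and a Cramér–Rao bound for it. Efficiency with and without the Markov property is studied in [3], [4], and doubly robust estimation of return distributions in [5]. These works concern estimation error. Finite-sample confidence bands for off-policy distributions appear in [6] and, for adaptive bandit logs, in [7]. Prediction sets derived from such bands typically overcover by order $n^{-1/2}$ or more.

To extract target scores from the log we use rejection sampling and queue-based replay, both taken from Mandel et al. [8].

### B. Conformal Prediction

Weighted CP [9] was applied to contextual bandits in [10] and to MDPs in [1]. Other off-policy variants use subsampling [11], a bound on the test weight [12], or truncated rollouts [13]. Weight clipping is analyzed in [14], and the large-sample behavior of weighted CP in [15].

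Two works are closest in aim. Yang, Kuchibhotla and Tchetgen Tchetgen [16] calibrate prediction sets under covariate shift with a doubly robust estimator, and obtain asymptotic coverage. Prinster et al. [17] obtain finite-sample coverage for adaptively collected data, with weights that in general sum over all permutations of the data. We know of no earlier off-policy method that is both finite-sample valid and efficient.

Our reduction uses two known devices. One is the estimation of a reciprocal by products of unbiased estimates [18]. The other is that a $p$-value divided by an independent nonnegative variable of mean at most one remains a $p$-value [19].

## III. Preliminaries

### A. Off-policy evaluation from logged episodes

An episode is a sequence $(x_1,a_1,r_1,\dots,x_H,a_H,r_H,x_{H+1})$. The action set $\mathcal A$ is finite, and the state space $\mathcal X$ is standard Borel. Let $h_t$ be the history up to and including $x_t$.

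An *environment* specifies the law of $x_1$ and the law of $(r_t,x_{t+1})$ given $(h_t,a_t)$. It is a *finite MDP* if $\mathcal X$ is finite and the latter law depends only on $(x_t,a_t)$. Rewards are real-valued.

The target policy $\pi$ is known, and $\mathbb P^\pi$ denotes the law of its episodes. The log contains $n$ episodes from one environment. Episode $i$ follows a behavior policy $\pi_i^b$, which may be any function of the earlier episodes. We call such a log *adaptive*. It is *i.i.d.* if all episodes follow one fixed policy $\pi^b$.

### B. Coverage and accuracy

Fix $\alpha\in(0,1/2]$ and a score function $s$, chosen before calibration. Write
$$X=x_1,\qquad Y=\sum_t r_t,\qquad V=s(X,Y),\qquad G(\tau)=\mathbb P^\pi(V>\tau).$$
A method returns a threshold $\hat\tau$, possibly randomized, and the set $\hat C_n(x)=\{y:s(x,y)\le\hat\tau\}$. Its realized miscoverage is $G(\hat\tau)$. The method is *valid* if
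$$\mathbb P[Y\notin\hat C_n(X)]=\mathbb E\,G(\hat\tau)\le\alpha .$$

Validity alone can be met by choosing at random between $\mathbb R$ and $\emptyset$. We therefore also measure
$$e_n=\|G(\hat\tau)-\alpha\|_2,$$
where $\|\cdot\|_p$ is the $L^p$ norm. A valid method is *tight* if $\alpha-\mathbb E\,G(\hat\tau)=o(n^{-1/2})$. On-policy split CP with continuous scores is valid and tight, with $ne_n^2\to\alpha(1-\alpha)$.

The next assumption is used only for accuracy, never for validity.

**Assumption 1.** *$G$ is continuous.* We then fix $q$ with $G(q)=\alpha$.

### C. Weighted conformal prediction on adaptive logs

Give each score $V_i$ its exact return likelihood ratio $w_i$, computed for the policy that logged it. If the test weight is at most $w_0$, the weighted CP set is contained in the set with threshold
$$\tau_w=\inf\Big\{\tau:\sum_iw_i\mathbf 1\{V_i\le\tau\}\ge(1-\alpha)\Big(w_0+\sum_iw_i\Big)\Big\}.$$
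No fixed $w_0$ makes this rule valid on adaptive logs.

**Proposition 1.** *Let $\alpha=1/2$ and $w_0\ge0$. There is a one-step problem such that, for infinitely many $n$, some adaptive logger with all ratios at most $2$ gives $\mathbb E\,G(\tau_w)>\alpha$.*

*Proof.* Action 1 pays a uniform reward on $[0,1]$ and action 0 pays $-1$. The target plays 1, and $V$ is the reward. Let $\pi^1=\pi$, which has weight 1. Let $\pi^2$ be uniform, which has weights 0 and 2.

Take $n=2N+L$, with $L$ fixed and $N\to\infty$. The first $2N$ episodes use $\pi^1$; call their ordered scores $U_{(i)}$. The last $L$ all use $\pi^1$ or all use $\pi^2$, whichever gives the smaller conditional mean of $\tau_w$. For large $N$, the coverage is $\mathbb E\tau_w$.

Under either choice, $\tau_w$ lies between $U_{(N-b)}$ and $U_{(N+b)}$, where $b=L+\lceil w_0/2\rceil$. With probability tending to one it equals $U_{(N+\Gamma)}$, where
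$$\Gamma=\Big\lceil\tfrac12\Big(w_0+\sum_{i>2N}w_i\,\mathrm{sign}(V_i-\tfrac12)\Big)\Big\rceil .$$
The spacings near $U_{(N)}$, multiplied by $2N$, have bounded second moments and converge to independent unit exponentials $E_j$. Hence the two conditional means of $2N(\tau_w-U_{(N)})$ are uniformly integrable and converge jointly in law to
$$\Phi_i=\sum_{j\in\mathbb Z}\big(\mathbb P^{\pi^i}(\Gamma\ge j)-\mathbf 1\{j\le0\}\big)E_j,\qquad i=1,2.$$
Since $\mathbb E\Phi_i=\mathbb E^{\pi^i}\Gamma\le w_0/2+1$,
$$2N\,\mathbb E[\tau_w-U_{(N)}]\to\mathbb E\min(\Phi_1,\Phi_2)\le w_0/2+1-\tfrac12\mathbb E|\Phi_1-\Phi_2| .$$

As $L\to\infty$, $\Gamma/\sqrt L$ has Gaussian limits with variances $1/4$ and $1/2$ under the two policies. The coefficients of $\Phi_1-\Phi_2$ are thus bounded by one and have a diverging sum of squares. The central limit theorem gives $\mathbb E|\Phi_1-\Phi_2|\to\infty$. Fix $L$ that makes the limit above negative, and note that $\mathbb EU_{(N)}<1/2$. ∎

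## IV. Conformalizing an unbiased estimator

### A. Algorithm

We split the log into three consecutive blocks, each of which supplies one ingredient. Section V constructs them. In this section, all probabilities are conditional on the first block, and all parameters may depend on it.

1. **A pilot** threshold $\tau_0$. We write $g=G(\tau_0)$, which is unknown.

2. **Estimates** $Z_1,\dots,Z_k$ of $g$. They are integrable and adapted to a filtration $(\mathcal F_i)$, and for a known $B\ge1$,
$$Z_i\le B,\qquad\mathbb E[Z_i\mid\mathcal F_{i-1}]\ge g.\tag{1}$$
They may be negative and dependent.

3. **A reference sample** with $\ell$ slots. Independently of each other and of $\mathcal F_k$, the slots are filled with probability $\theta$ by a latent score drawn from $\mathbb P^\pi$. For each filled slot we record either its latent score or $+\infty$. This censoring may be arbitrary. Let $J$ be the number of censored slots, and $\mu=\ell\theta$.

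**Algorithm 1.**

1. Compute
$$R=k\int_0^{1/B}\prod_{i=1}^k(1-uZ_i)\,du,\qquad\lambda=\min(1,\alpha R).$$
2. Let $K'$ be the number of recorded scores above $\tau_0$, and let $j'=\lfloor\lambda(K'+1)\rfloor$.
3. Return as $\hat\tau$ the $j'$-th largest of these scores. Return $+\infty$ if $j'=0$, and $\tau_0$ if $j'=K'+1$.

The integrand is a polynomial, so $R$ can be computed with $O(k^2)$ arithmetic operations.

The reference sample only has to measure off a slice of probability about $g-\alpha$. It therefore contributes a variance of about $(g-\alpha)/\mu$, whereas split CP on the same sample would have variance $\alpha(1-\alpha)/\mu$.

### B. Coverage

**Theorem 1.** *With the three ingredients above, Algorithm 1 satisfies $\mathbb E\,G(\hat\tau)\le\alpha$.*

*Proof.* Since $\hat\tau\ge\tau_0$, we may assume $g>0$. For $u\le1/B$, all factors $1-uZ_i$ are nonnegative. Successive conditioning in (1) gives
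$$\mathbb E\prod_i(1-uZ_i)\le(1-ug)^k\le e^{-ukg}.$$
Integrating over $u$ yields $g\,\mathbb ER\le1$.

Let $V^{(1)}\ge\dots\ge V^{(K)}$ be the latent scores above $\tau_0$. Set $V^{(i)}=+\infty$ for $i\le0$, $V^{(K+1)}=\tau_0$, and $j=\lfloor\lambda(K+1)\rfloor$.

We have $K'=K+J_0$, where $J_0\le J$ counts the censored slots whose latent score is at most $\tau_0$. Since $\lambda\le1$, it follows that $j\le j'\le j+J_0$. The recorded list is obtained from the latent list by adding $J_0$ infinite entries and raising $J-J_0$ entries to infinity. Thus $V^{(j'-J_0)}\le\hat\tau\le V^{(j'-J)}$, and so
$$V^{(j)}\le\hat\tau\le V^{(j-J)}.\tag{2}$$

Condition on $\mathcal F_k$ and $K$. A fresh target score exceeds $\tau_0$ with probability $g$, and on that event it is exchangeable with the $K$ latent scores. It then strictly exceeds $V^{(j)}$ with probability at most $j/(K+1)\le\alpha R$. Therefore $\mathbb E\,G(\hat\tau)\le\alpha g\,\mathbb ER\le\alpha$. ∎

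Applying the theorem to two scores at level $\alpha/2$ gives a valid version of the double-quantile intervals of [1].

### C. Accuracy

Write
$$\bar Z=\frac1k\sum_iZ_i,\qquad D=\bar Z-g,\qquad S=\frac1k\sum_iZ_i^2,\qquad\varepsilon=e^{-\alpha k/(2B)}+\frac{2S}{\alpha^2k}.$$

**Theorem 2.** *Suppose that Assumption 1 holds and $\kappa=g-\alpha>0$. For an absolute constant $C$, let*
$$\mathrm{Rem}=\sqrt{\frac{\kappa+\|D\|_2}{\mu}}+2\|\varepsilon\|_2+C\,\frac{1+\|J\|_4}{\mu}.$$
*Then*
$$\|G(\hat\tau)-\alpha\|_2\le\|D\|_2+\mathrm{Rem},\qquad\alpha-\mathbb E\,G(\hat\tau)\le\mathbb ED+\frac{\|D\|_2^2}{4\kappa}+\mathrm{Rem}.$$

The estimation error $\|D\|_2$ enters the first bound with constant one.

*Proof.* Put $z=\max(\bar Z,\alpha)$ and $y=\alpha g/z$. We show that $G(\hat\tau)$ is close to $y$, and then study $y$.

*Step 1: the reciprocal.* The inequality $1-v\le e^{-v}$ gives $R\le1/\bar Z$ when $\bar Z>0$. Hence $\lambda\le\alpha/z$.

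For $v\le1/2$ we have $1-v\ge e^{-v-v^2}$. So for $u\le1/(2B)$, the product defining $R$ is at least $e^{-ukz}(1-u^2kS)$. Integrating,
$$R\ge\frac{1-e^{-kz/(2B)}}{z}-\frac{2S}{kz^3}\ge\frac{1-\varepsilon}{z}.$$
It follows that $|g\lambda-y|\le\varepsilon$. Also, since $z\ge\alpha$ and $g\ge\alpha$,
$$|y-\alpha|=\frac{\alpha|g-z|}{z}\le|g-z|\le|D|.\tag{3}$$

*Step 2: the reference sample.* Given $\mathcal F_k$ and $K$, the numbers $U_i=G(V^{(i)})/g$, $1\le i\le K$, are uniform order statistics. Moreover $U_i=0$ for $i\le0$ and $U_{K+1}=1$. The mean and variance of the Beta distribution give
$$\mathbb E[(U_j-\lambda)^2\mid\mathcal F_k,K]\le\frac{1-\lambda}{K+1}+\frac2{(K+1)^2}.$$

The count $K$ is binomial with mean $\mu g$ and is independent of $\mathcal F_k$. It satisfies $\mathbb E[1/((K+1)\cdots(K+i))]\le(\mu g)^{-i}$, and hence $\mathbb E(K+1)^{-i}\le i!\,(\mu g)^{-i}$. Using Step 1,
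$$\|gU_j-g\lambda\|_2^2\le\frac{\mathbb E(g-g\lambda)}\mu+\frac4{\mu^2}\le\frac{\kappa+\|D\|_2+\|\varepsilon\|_2}\mu+\frac4{\mu^2}.$$

*Step 3: censoring.* By (2), $0\le gU_j-G(\hat\tau)\le gJA$, where
$$A=\max_{1\le i\le j}\frac{U_j-U_{j-i}}{i}$$
and $A=0$ if $j=0$. Uniform spacings are exchangeable, so the averages in this maximum form a reversed martingale. Doob's inequality gives
$$\mathbb E[A^4\mid\mathcal F_k,K]\le(4/3)^4\cdot24/(K+1)^4 .$$
Thus $\|gJA\|_2\le\|J\|_4\|gA\|_4\le C\|J\|_4/\mu$. Steps 1–3 together give $\|G(\hat\tau)-y\|_2\le\mathrm{Rem}$, and (3) proves the first claim.

*Step 4: the mean.* Jensen's inequality gives $\mathbb Ey\ge\alpha g/\mathbb Ez$. Since $\mathbb Ez\ge g\ge\alpha$,
$$\alpha-\mathbb Ey\le\mathbb Ez-g=\mathbb ED+\mathbb E(-D-\kappa)_+\le\mathbb ED+\frac{\mathbb ED^2}{4\kappa}.$$
This proves the second claim. ∎

## V. Offline construction of the ingredients

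### A. Known logging policies

Here the environment is arbitrary. For an episode logged by $\pi^b$, define
$$W_t=\prod_{i\le t}\frac{\pi(a_i|h_i)}{\pi^b(a_i|h_i)},\qquad\Lambda_t=W_{t-1}\max_a\frac{\pi(a|h_t)}{\pi^b(a|h_t)},\qquad\Lambda=\max_{t\le H}\Lambda_t .$$
We set $W_0=1$ and $0/0=0\cdot\infty=0$, and a positive number divided by zero is $\infty$.

Choose a level $M\ge1$. We stop reading the episode just before its weight could exceed $M$: let $\nu$ be the largest $t\in\{0,\dots,H\}$ with $\Lambda_1,\dots,\Lambda_t\le M$. Then $W_t\le M$ for $t\le\nu$, and the event $\{\nu\ge t\}$ is determined by $h_t$.

On $\{\nu\ge t,\,W_{t-1}>0\}$, the logger gives positive probability to every target action at step $t$. Induction on $t$ therefore shows that, for bounded $\varphi$,
$$\mathbb E^{\pi^b}[W_t\mathbf 1\{\nu\ge t\}\varphi(h_{t+1})]=\mathbb E^\pi[\mathbf 1\{\nu\ge t\}\varphi(h_{t+1})].\tag{4}$$
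Let $\tilde V=V$ if $\nu=H$, and $\tilde V=+\infty$ otherwise. The three blocks have sizes $\ell$, $k=n-2\ell$ and $\ell$.

*Pilot.* Let $\hat G(\tau)$ be the first-block average of $W_\nu\mathbf 1\{\tilde V>\tau\}$. For a margin $\kappa_n>0$, take
$$\tau_0=\inf\{\tau:\hat G(\tau)\le\alpha+2\kappa_n\}.\tag{5}$$
On this block, also fit any functions $f_t(h_t,a)\in[0,1]$ to predict the event $\{V>\tau_0\}$ under $\pi$. Put $\bar f_t(h_t)=\sum_a\pi(a|h_t)f_t(h_t,a)$.

*Estimates.* Each episode of the second block gives a stopped doubly robust estimate
$$Z=W_\nu\mathbf 1\{\tilde V>\tau_0\}-\sum_{t\le\nu}\big(W_tf_t(h_t,a_t)-W_{t-1}\bar f_t(h_t)\big).\tag{6}$$
We take $B=(H+1)M$.

*Reference sample.* Accept each episode of the third block with probability $W_\nu/M$, and record its $\tilde V$.

For accuracy we use the next assumption. It holds, for example, if the one-step ratios are uniformly bounded.

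**Assumption 2.** *For some $\gamma>0$, $\mathbb E^\pi\Lambda^{1+\gamma}$ is bounded uniformly over the policies that the logger may use.*

For fixed functions $f^\infty$, let $Z^\infty$ be (6) with $\nu=H$, $\tau_0=q$ and $f=f^\infty$. Let $\sigma^2(\pi^b,f^\infty)$ be its variance under $\pi^b$.

**Theorem 3.**

*(a) The method is valid for every environment and every adaptive log. This holds for any block sizes, and for any $M$, $\tau_0$ and $f$ computed from the first block.*

*(b) Fix the environment and $H$, and suppose that Assumptions 1 and 2 hold. Suppose that $\sum_t\mathbb E^\pi(f_t-f_t^\infty)^2\to0$ in probability, for some fixed $[0,1]$-valued $f^\infty$. For large $n$, take*
$$\ell=\lceil n/\log n\rceil,\qquad M=\sqrt n/\log^4n,\qquad\kappa_n=\log^2n/\sqrt n .$$
*Then the method is tight, and*
$$n\,e_n^2\le\frac1n\sum_{i=1}^n\mathbb E\,\sigma^2(\pi_i^b,f^\infty)+o(1).$$

*Proof.* (a) We may assume $\tau_0<\infty$. Condition on the earlier episodes, which fixes the logging policy. We have $|Z|\le B$. By (4), each correction term in (6) has mean zero, so
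$$g\le\mathbb EZ=\mathbb P^\pi(\tilde V>\tau_0)\le g+\mathbb P^\pi(\Lambda>M).\tag{7}$$
This is (1).

Also by (4), a third-block episode is accepted with probability exactly $1/M$. Given acceptance, its history $h_{\nu+1}$ has the law of a stopped target history. If $\nu<H$, complete this history by a fictitious continuation under $\pi$, and call the resulting score latent.

Given everything earlier, the acceptance indicator and the latent score always have the same joint law. These pairs are therefore i.i.d. and independent of the second block. They form a reference sample with $\theta=1/M$, and Theorem 1 applies.

(b) By Assumption 2, $\mathbb P^\pi(\Lambda>M)\le\eta$ for a deterministic $\eta=O(M^{-1-\gamma})=o(n^{-1/2})$. Letting $M\to\infty$ shows that (4) also holds without stopping. Since $W_t\le\Lambda$, Hölder's inequality gives, for $|\varphi|\le1$,
$$\mathbb E^{\pi^b}[W_t^2\varphi(h_{t+1})^2]\le\mathbb E^\pi[\Lambda\varphi^2]\le C(\mathbb E^\pi\varphi^2)^{\gamma/(1+\gamma)}.\tag{8}$$
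In particular, $W_\nu$, $Z$ and $Z^\infty$ have uniformly bounded conditional second moments.

*The pilot.* Choose $t_1$ and $t_3$ with $G(t_i)=\alpha+i\kappa_n$. If $\hat G(t_1)\le\alpha+2\kappa_n<\hat G(t_3)$, then
$$\kappa_n\le g-\alpha\le3\kappa_n.\tag{9}$$
We use Freedman's inequality [20]: a martingale with increments bounded by $M$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2Mx/3))$.

The summands of $\hat G(t_i)$ have conditional bias at most $\eta\le\kappa_n/2$. Taking $v=O(\ell)$ and $x=\ell\kappa_n/2$ shows that (9) fails with probability $\exp(-\Omega(\log^3n))$. This event is negligible for both claims.

*The remainder.* Work conditionally on a first block satisfying (9). We have $\mu\ge\sqrt n\log^3n$. By (7), $\mathbb ED\le\eta$ and $\|D\|_2=O(n^{-1/2})$. Splitting $S$ into its conditional means and a martingale gives $\|S\|_2=O(1+B/\sqrt k)=O(1)$, so $\|\varepsilon\|_2=O(1/n)$.

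Each slot is censored with conditional probability at most $\eta/M$. Thus $J$ is dominated by a binomial variable of mean $\eta\mu$, and $\|J\|_4=O(1+\eta\mu)$. Altogether,
$$\mathrm{Rem}=o(n^{-1/2}),\qquad\|D\|_2^2/\kappa_n=o(n^{-1/2}).$$
Theorem 2 gives tightness. Averaging over the first block, it also gives $e_n\le\|D\|_2+o(n^{-1/2})$.

*The leading term.* The difference $Z_i-Z_i^\infty$ is a sum of $O(H)$ terms $W_t\varphi(h_{t+1})$. Up to sign, each $\varphi$ is one of
$$\mathbf 1\{\nu=t<H\},\qquad\mathbf 1\{\nu=H,V>\tau_0\}-\mathbf 1\{V>q\},$$
$$\mathbf 1\{\nu\ge t\}f_t-f_t^\infty,\qquad\mathbf 1\{\nu>t\}\bar f_{t+1}-\bar f_{t+1}^\infty .$$
In each case,
$$\mathbb E^\pi\varphi^2\le\eta+|g-\alpha|+\sum_t\mathbb E^\pi(f_t-f_t^\infty)^2 .$$
By (8), $\|Z_i-Z_i^\infty\|_2\to0$ uniformly in $i$. Orthogonality of martingale differences and (7) now give
$$k\|D\|_2^2\le\frac1k\sum_{i\in\text{block 2}}\mathbb E\,\sigma^2(\pi_i^b,f^\infty)+o(1).$$
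The variances are bounded and $k/n\to1$, which proves the claim. ∎

Two choices of $f$ deserve mention. The model-free choice $f\equiv\alpha$ gives the variance $\mathbb E^{\pi^b}[W_H^2(\mathbf 1\{V>q\}-\alpha)^2]$ of self-normalized importance sampling. This is a conformalized importance-sampling quantile, of the kind suggested in [1].

The best choice is $f_t^*=\mathbb P^\pi(V>q\mid h_t,a_t)$. Put $f_0^*=\alpha$ and $\Delta_t=\mathbb P^\pi(V>q\mid h_{t+1})-f_t^*$. Then $Z^\infty-\alpha=\sum_{t=0}^HW_t\Delta_t$, whose variance is
$$\sigma_{\rm gen}^2=\sum_{t=0}^H\mathbb E^{\pi^b}[W_t^2\Delta_t^2].$$

### B. Finite MDPs with unknown logging policies

The variance $\sigma_{\rm gen}^2$ can grow exponentially with $H$. In a finite MDP we can avoid products of ratios by reusing single transitions.

A *cell* is a pair $(x,a)$, or one extra cell that generates initial states. In each block, give each cell $c$ an independent i.i.d. stack $\xi_{c,1},\xi_{c,2},\dots$ of outcomes. The $i$-th visit of the logger to $c$ reads $\xi_{c,i}$. This represents any adaptive log, and the learner sees an initial segment of each stack.

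A *replay* runs $\pi$ and answers each visit with the next unused entry [8]. On the full stacks, successive replays are i.i.d. target episodes. The learner records $+\infty$ for the first replay that needs an unseen entry, and for all later replays.

Let the outer blocks have size $n'=\lceil n^{4/5}\rceil$ and the middle block size $n''=n-2n'$. If $n''<1$, return $+\infty$. Set $k=\ell=\lceil n^{3/4}\rceil$ and $\kappa_n=n^{-1/3}$.

*Pilot.* Run $\ell$ replays on the first block, and apply (5) to the empirical tail of their recorded scores. If this block visits $c$ a total of $N_c$ times, set the quota
$$m_c=\big\lfloor(1-n^{-1/4})\,n''N_c/(n'k)\big\rfloor .$$

*Estimates.* Cut the stacks of the second block into $k$ consecutive batches, with $m_c$ entries from cell $c$ in each. If some required entry is unseen, return $+\infty$.

On batch $i$, simulate $n$ episodes of $\pi$, independently given the batch. Each simulation starts from the whole batch and draws entries uniformly *without replacement*. Let $Z_i$ be the fraction of simulations that run out of entries or have a score above $\tau_0$. Take $B=1$.

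*Reference sample.* Run $\ell$ replays on the third block.

Let $d_c$ and $d_c^\pi$ be the expected numbers of visits to $c$ in one episode of $\pi^b$ and of $\pi$. For a target episode generated from fresh stacks, define
$$\psi_c^\tau(\xi)=\sum_{i=1}^H\big(\mathbb P^\pi(V>\tau\mid\xi_{c,i}=\xi)-G(\tau)\big).$$
With $c$ ranging over the cells that have $d_c>0$, put
$$\sigma_{\rm MDP}^2=\sum_c\frac{\mathbb E(\psi_c^q)^2}{d_c},\qquad C_\star=\max_c\frac{d_c^\pi}{d_c},\qquad d_{\min}=\min_cd_c .$$

**Theorem 4.**

*(a) The method is valid for every finite MDP, every $n$ and every adaptive log.*

*(b) Suppose that Assumption 1 holds, the log is i.i.d., and $d_c>0$ whenever $d_c^\pi>0$. Then*
$$e_n\le\frac{\sigma_{\rm MDP}}{\sqrt n}+O(n^{-13/24}),\qquad\alpha-\mathbb E\,G(\hat\tau)=O(n^{-13/24}).$$
*Here $O(\cdot)$ hides a fixed polynomial in $H$, $|\mathcal X||\mathcal A|$, $1/d_{\min}$ and $1/\alpha$. Moreover, $\sigma_{\rm MDP}^2\le C_\star\,\alpha(1-\alpha)$.*

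*Proof.* (a) Consider the ideal version of the method, which reads the full stacks of the second block. Its $Z_i$ are i.i.d. given the first block.

A random permutation of i.i.d. entries is again i.i.d. Each simulation is therefore a target episode until it runs out of entries, which gives $\mathbb EZ_i\ge g$. Equality holds if $m_c\ge H$ for every cell that $\pi$ can visit.

The third block supplies a reference sample with $\theta=1$, so Theorem 1 applies to the ideal version. The actual method returns either the same threshold or $+\infty$.

(b) Both errors are at most one, so we may assume that $n$ exceeds a polynomial in the stated parameters. An episode visits a cell at most $H$ times. By Hoeffding's inequality, outside an event of probability $O(n^{-4})$, all cell counts in all blocks are within a factor $1\pm n^{-1/4}/4$ of their means.

On this event the quotas are met. No replay is censored, since the replays of a block need at most $\ell H$ entries per cell. In addition,
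$$m_c\ge H,\qquad km_c\ge nd_c\big(1-O(n^{-1/5})\big).$$
Hoeffding's inequality for the pilot replays gives (9), outside a further event of probability $2\exp(-2n^{1/12})$. It thus suffices to analyze the ideal version, given a first block with these properties. Then $\mathbb ED=0$ and $\|J\|_4=O(1)$.

*Variance of a batch.* Let $\phi$ be the probability of $\{V>\tau_0\}$ given the first $H$ entries of every stack. Write $\phi-g=\phi_1+\phi_2$, where
$$\phi_1=\sum_{c}\sum_{i\le H}\big(\mathbb E[\phi\mid\xi_{c,i}]-g\big).$$
Then $\|\phi_2\|_2\le1$, and $\phi_2$ has conditional mean zero given any single entry.

Two simulations on the same batch select independent ordered $H$-tuples from each cell. Their covariance has three parts.

- The products of $\phi_1$ with $\phi_2$ vanish.
- The product of the $\phi_1$ terms contributes $\sum_c\mathbb E(\psi_c^{\tau_0})^2/m_c$, because two given positions select the same entry with probability $1/m_c$.
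- The product of the $\phi_2$ terms vanishes unless the selections share at least two entries. By a union bound, this has probability at most $(\sum_cH^2/m_c)^2$.

Averaging over the $n$ simulations gives
$$\operatorname{Var}Z_i\le\sum_c\frac{\mathbb E(\psi_c^{\tau_0})^2}{m_c}+\Big(\sum_c\frac{H^2}{m_c}\Big)^2+\frac1n .$$
Conditional expectation is a contraction, so (9) gives $\|\psi_c^{\tau_0}-\psi_c^q\|_2\le H\sqrt{3\kappa_n}$. Dividing the variance by $k$, we obtain
$$\|D\|_2\le\sigma_{\rm MDP}/\sqrt n+O(n^{-5/8}).$$

In Theorem 2 we now have $\|\varepsilon\|_2=O(n^{-3/4})$, $\mathrm{Rem}=O(\sqrt{\kappa_n/\ell})=O(n^{-13/24})$ and $\|D\|_2^2/\kappa_n=O(n^{-2/3})$. This proves both error bounds.

*The bound on $\sigma_{\rm MDP}$.* Let $\zeta$ be the sum of $\psi_c^q(\xi)/d_c$ over the entries that an episode reads. The event that $\xi_{c,i}$ is unread and $V>q$ is independent of $\xi_{c,i}$. Hence the unread entries with $i\le H$ can be added to $\zeta$ without changing $\mathbb E^\pi[\zeta\mathbf 1\{V>q\}]$. Also, $\zeta$ is a sum of martingale differences under any policy. These two facts give
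$$\mathbb E^\pi[\zeta\mathbf 1\{V>q\}]=\mathbb E^{\pi^b}\zeta^2=\sigma_{\rm MDP}^2,\qquad\mathbb E^\pi\zeta^2\le C_\star\sigma_{\rm MDP}^2.\tag{10}$$
Since $\mathbb E^\pi\zeta=0$, Cauchy–Schwarz gives $\sigma_{\rm MDP}^4\le\alpha(1-\alpha)\,C_\star\sigma_{\rm MDP}^2$. ∎

Replay alone produces about $n/C_\star$ target scores, so its accuracy is set by the worst-covered cell. The constant $\sigma_{\rm MDP}^2$ charges each cell only for its influence on coverage.

## VI. Optimality

Efficiency bounds usually have to be stated over neighborhoods, because an estimator can be tailored to one instance. Validity limits such tailoring, and this lets us prove a bound at each instance. The argument adapts the Chapman–Robbins inequality [21].

**Theorem 5.** *Fix an instance with an i.i.d. log that satisfies Assumption 1. Consider a sequence of methods, which may know both policies and may be tailored to this instance. Suppose that one of the following holds.*

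*(a) The methods are valid for all environments, and the instance satisfies Assumption 2. Put $\sigma=\sigma_{\rm gen}$.*

*(b) The methods are valid for all finite MDPs on $\mathcal X\times\mathcal A$, and the instance is as in Theorem 4(b). Put $\sigma=\sigma_{\rm MDP}$.*

*If the methods are tight at the instance, then $\liminf_nn\,e_n^2\ge\sigma^2$. Without tightness, $\liminf_nn\,e_n^2\ge\sigma^2/e$.*

*Proof.* We first choose bounded functions $\zeta_0,\dots,\zeta_H$, one for each response of the environment, each with conditional mean zero given the past. Their sum $\zeta$ will satisfy
$$\mathbb E^\pi[\zeta\mathbf 1\{V>q\}]\ge I:=\mathbb E^{\pi^b}\zeta^2.\tag{11}$$

In case (b), take the $\zeta$ of (10), for which $I=\sigma^2$. In case (a), take $\zeta_t=\min(W_t,L)\Delta_t$. The left side of (11) is then $\sum_t\mathbb E^{\pi^b}[W_t\min(W_t,L)\Delta_t^2]$, so (11) holds, and $I\uparrow\sigma^2$ as $L\to\infty$. It suffices to prove the claims with $I>0$ in place of $\sigma^2$.

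Fix $v>0$ and put $\delta=v/\sqrt n$. Multiply the law of response $t$ by $1+\delta\zeta_t$. For large $n$ this defines an environment in the same class; denote its tail function by $G_\delta$. Under any policy, the likelihood ratio of one episode is $1+\delta\zeta+O(\delta^2)$, uniformly. The likelihood ratio $\mathcal L_n$ of the log therefore satisfies $\mathbb E\mathcal L_n^2\to e^{v^2I}$.

By (11), uniformly in $\tau$,
$$G_\delta(\tau)\ge G(\tau)+\delta I-\delta\|\zeta\|_\infty|G(\tau)-\alpha|-O(\delta^2).\tag{12}$$

Let $T_n=\sqrt n(\alpha-G(\hat\tau))$, so that $\mathbb ET_n^2=ne_n^2$. Pass to a subsequence attaining the lower limit, which we may assume finite. Then $\mathbb E[\mathcal L_n|T_n|]$ is bounded. Validity in the perturbed environment means $\mathbb E[\mathcal L_nG_\delta(\hat\tau)]\le\alpha$. With (12), it gives
$$\mathbb E[\mathcal L_nT_n]\ge vI-o(1).$$
By Cauchy–Schwarz, $\liminf\mathbb ET_n^2\ge v^2I^2e^{-v^2I}$. The choice $v^2=1/I$ gives $I/e$.

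If the methods are tight, then $\mathbb ET_n\to0$, and we may replace $\mathcal L_n$ by $\mathcal L_n-1$ in the last display. The bound becomes $v^2I^2/(e^{v^2I}-1)$, which tends to $I$ as $v\to0$. ∎

Thus $ne_n^2\to\sigma_{\rm MDP}^2$ under the conditions of Theorem 4(b). Likewise, $ne_n^2\to\sigma_{\rm gen}^2$ under those of Theorem 3(b), when the log is i.i.d. and $f^\infty=f^*$. The competitors in Theorem 5 need only be valid for the given i.i.d. logger, so validity under all adaptive logs costs nothing to first order.

## VII. Conclusion

Conformal off-policy evaluation does not require estimating the likelihood ratio of returns. Unbiased estimates and a small reference sample give finite-sample coverage, also on adaptive logs. Under the stated regularity conditions, they give the best accuracy available to a valid and tight method.

Three limits remain. The block sizes were chosen to keep the proofs short, and the polynomial in Theorem 4 has high degree. In general environments the optimal variance can be exponential in the horizon. Finally, we proved optimality only for i.i.d. logs; the best accuracy under a logger that keeps changing is open.
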